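\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\err}{err}

\title{The Minimax Rate of Agnostic List Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

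\begin{document}
\maketitle

\begin{abstract}
Charikar and Pabbaraju proved that a hypothesis class can be learned with lists of $k$ labels exactly when its $k$-DS dimension $d_k$ is finite. Later work settled the realizable sample complexity. It also settled the agnostic one, up to logarithms, in the worst case over classes with given dimensions at list size $k$.

We determine how the agnostic rate depends on the dimensions $d_j$ at smaller list sizes. For every prescribed sequence $d_{\lceil k/2\rceil},\dots,d_k$, we find the minimax excess error up to an absolute constant, jointly in the sample size, list size, confidence and noise level. A second list size enters through the geometric mean $\sqrt{d_jd_k}$. In particular, at constant confidence,
\[
O\left(\min\left\{\frac{d_k}{\epsilon^2},\ \frac{kd_k\log(1/\epsilon)+\sqrt{kd_{k-1}d_k\log(1/\epsilon)}}{\epsilon}\right\}\right)
\]
examples suffice for excess error $\epsilon$.
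\end{abstract}

\section{Introduction}

The VC dimension answers two questions about a binary hypothesis class. It decides whether the class is PAC learnable, and it gives the number of examples needed, up to constants, both with and without noise. For multiclass problems, the first question is answered by the DS dimension \cite{DS14,BCD22}. Charikar and Pabbaraju \cite{CP23} answered it for learners that predict a \emph{list} of $k$ labels: such a learner exists if and only if the $k$-DS dimension $d_k$ is finite. At constant confidence, their learners use $\widetilde O(k^6d_k^{1.5}/\epsilon)$ examples in the realizable case and $\widetilde O(k^6d_k^{1.5}/\epsilon^2)$ in the agnostic case.

The best known answers to the second question are due to Pabbaraju \cite{Pab26}, who built on an algebraic result of \cite{HMMS26}. He obtained the optimal realizable bound $O((d_k+\log(1/\delta))/\epsilon)$ and the agnostic bound
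\begin{equation}\label{eq:prior}
\widetilde O\left(\frac{d_k}{\epsilon}+\frac{kd^k_N+\log(1/\delta)}{\epsilon^2}\right),
\end{equation}
where $d_N^k\le d_k$ is the $k$-Natarajan dimension. He also constructed classes for which \eqref{eq:prior} is tight up to logarithms.

All these bounds look at the class at a single list size. Suppose, however, that lists of size $j<k$ would suffice once there is enough data. A $k$-list learner then has spare room, and can use it to hedge between hypotheses that it cannot tell apart. The difficulty is that $d_j$ may be far larger than $d_k$, so that finding the spare room is itself expensive. We determine the outcome of this trade-off up to absolute constants.

\section{Overview of results}

Two questions guide this paper.
\begin{enumerate}
\item \emph{Given the DS dimensions of a class at several list sizes, what excess error can a $k$-list learner guarantee?}
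\item \emph{Which algorithm attains it?}
\end{enumerate}

Let $d_j$ denote the $j$-DS dimension. Let $m$ be the sample size, $\delta\in(0,1)$ the failure probability, and $L\in[0,1]$ a bound on the error of some hypothesis in the class. Thus $L=0$ is the realizable case and $L=1$ is the fully agnostic case. Put
\[
b=d_k+\log(e/\delta),\qquad n=mL,\qquad R_0=b+\sqrt{bn}.
\]
For each integer $j$ with $k/2\le j<k$ and $d_j<\infty$, let $\gamma_j=1-j/k$ be the spare fraction of the list, and put
\begin{equation}\label{eq:rate}
n_j=\frac{d_j}{\gamma_j}+\frac b{\gamma_j^2},\qquad
B_j=b+d_k\log\Big(1+\frac n{n_j}\Big),\qquad
R_j=\frac{B_j}{\gamma_j}+\sqrt{\frac{B_jd_j}{\gamma_j}}.
\end{equation}
Let $R$ be the minimum of $R_0$ and all these $R_j$. We prove that
\[
\textit{the minimax excess error of $k$-list learning is }\Theta(\min\{1,R/m\}).
\]
Throughout, $c_0$ and $C$ are positive absolute constants. In particular, they do not depend on $k$.

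\begin{theorem}[The rate $R$ is necessary]\label{thm:lower}
Let $k\ge1$, and let $d_{\lceil k/2\rceil}\ge\dots\ge d_k\ge1$ be integers or $\infty$, with $d_k<\infty$. There is a class $\cH$ with exactly these DS dimensions and with the following property. For all $m$, $L$ and $\delta\le1/8$ with $mL\ge b$, and every randomized $k$-list learner using $m$ examples, there are a distribution $\cD$ and $h\in\cH$ with $\err_\cD(h)\le L$ such that, with probability greater than $\delta$, the output $\mu$ satisfies
\[
\err_\cD(\mu)\ge\err_\cD(h)+c_0R/m.
\]
\end{theorem}

\begin{theorem}[The rate $R$ is sufficient]\label{thm:upper}
Let $\cH\subseteq\cY^\cX$ have $d_k<\infty$. For all $m,L,\delta$ there is a randomized learner, using $m$ examples and returning a $k$-list hypothesis $\mu$, with the following guarantee. For every distribution $\cD$ under which some member of $\cH$ has error at most $L$, with probability at least $1-\delta$,
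\[
\err_\cD(\mu)\le\inf_{h\in\cH}\err_\cD(h)+CR/m.
\]
\end{theorem}

In the range $mL<b$, which Theorem~\ref{thm:lower} omits, we have $b\le R\le2b$, and this is the known optimal realizable rate. The cases $L=0$ and $L=1$ of Theorem~\ref{thm:upper} imply the two parts of the sufficiency theorem of \cite{CP23}. Keeping only $R_0$ and $R_{k-1}$ gives a simpler statement.

\begin{corollary}\label{cor:sample}
Let $k\ge2$, $\epsilon\in(0,1)$ and $\bar B=b+d_k\log(1/\epsilon)$. The agnostic $k$-list sample complexity of $\cH$ is
\[
O\left(\min\left\{\frac{d_k+\log(e/\delta)}{\epsilon^2},\ \frac{k\bar B+\sqrt{kd_{k-1}\bar B}}{\epsilon}\right\}\right).
\]
\end{corollary}

In terms of $d_k$, the first bound removes the factor $k$ and all logarithms from \eqref{eq:prior}. The second can be polynomially smaller.

\begin{example}
Let $k=2$, $d_2=1$, $d_1=\lceil1/\epsilon\rceil$ and $\delta=1/8$. The agnostic bound $d_2/\epsilon^2$ and the realizable bound $d_1/\epsilon$ for single labels are both of order $\epsilon^{-2}$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the worst-case agnostic $2$-list sample complexity is $\Theta\big(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)}\big)$.
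\end{example}

The bound \eqref{eq:prior} benefits from a small Natarajan dimension. At the price of logarithms, so does ours.

\begin{theorem}[Natarajan refinement]\label{thm:nat}
Let $R'$ be the value of $R$ at $L=1$ when $d_k$ is replaced everywhere by $kd_N^k\log(2km)$. For $L=1$, Theorem~\ref{thm:upper} also holds with $R'+d_k\log^2(2m)$ in place of $R$.
\end{theorem}

The term $R_0$ in $R'$ recovers \eqref{eq:prior}, and the terms $R_j$ can only improve it. Our optimality claim concerns the worst class with given dimensions $d_j$ for $k/2\le j\le k$; a particular class may be easier. Our learners are given $L$ and $\delta$, and we make no claim about running time.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} collects definitions and the one combinatorial result that we import. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The hard class hides labels on random hyperplanes, which are hard to detect but add little to the dimensions.

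The next two sections build the learner. Section~\ref{sec:cascade} introduces a potential that sums over realizable subsamples at a geometric sequence of temperatures. The variance incurred at each temperature is paid for by slack at the others, which avoids any extra logarithm. Section~\ref{sec:local} turns the potential into a fractional list that leaves part of its capacity unused. The expensive $j$-list predictor is called only at the last level and with small weight, and this produces the geometric mean. Section~\ref{sec:upper} spends the unused capacity on hedging and rounds the result, proving Theorems~\ref{thm:upper} and~\ref{thm:nat}.

\subsection{Other related work}

\paragraph{Sharp agnostic rates.}
For binary classes, the rate $R_0/m$ was obtained in \cite{MQZ26}, and \cite{Zou26} treats partial binary classes. The separate roles of the DS and Natarajan dimensions were identified in \cite{CEH25}. Noise-dependent multiclass rates, and list rates against tuples of hypotheses, appear up to logarithms in \cite{LHJG26}. The closest work is \cite{Pab26}. It already combines one-inclusion predictors with potentials over thinned samples, and its lower bound already hides labels across many locations.

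\paragraph{Fast rates from hedging.}
Larger lists are known to improve regret in online classification \cite{MSTY23}. Abstention gives fast rates in binary classification \cite{BZ21}. Our hedging step is modeled on the two-stage procedures of \cite{Aud08,BZ21}.

\paragraph{Techniques.}
The nested form of our potential is inspired by the cascades of spin glass theory \cite{Rue87}. The pairing of a reverse and a forward martingale comes from \cite{ACSZ23}; see also \cite{MQZ26}. Our rounding combines systematic sampling with a single Gibbs draw in the style of \cite{Cat07}. The logarithm in our lower bound arises in the same way as for bounded noise \cite{MN06}.

\section{Preliminaries and Definitions}\label{sec:prelim}

\paragraph{Notation.}
An example is a pair $z=(x,y)\in\cX\times\cY$. Classes are nonempty, logarithms are natural, and $C$ may change from line to line. We assume that the maps we construct are measurable, which is automatic for countable $\cX$ and $\cY$.

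\subsection{Dimensions and lists}

\begin{definition}[List dimensions \cite{CP23}]
Two vectors are \emph{$i$-neighbors} if they differ exactly in coordinate $i$. The \emph{$j$-DS dimension} of $\cH$ is the supremum of those $D$ for which the restriction of $\cH$ to some $D$ points contains a finite nonempty set in which every vector has at least $j$ neighbors in every direction. The \emph{$k$-Natarajan dimension} $d_N^k$ is the supremum of those $D$ for which such a restriction contains a product of $D$ sets of size $k+1$.
\end{definition}

\begin{definition}[Fractional lists]
A \emph{fractional list} is a map $p:\cX\times\cY\to[0,1]$ such that each $p(x,\cdot)$ has finite support. Its \emph{size} is $\sup_x\sum_yp(x,y)$, and $\err_\cD(p)=\E_{z\sim\cD}[1-p(z)]$. We identify a $k$-list hypothesis $\mu$ with the map $(x,y)\mapsto\one[y\in\mu(x)]$, and a hypothesis $h$ with $(x,y)\mapsto\one[h(x)=y]$.
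\end{definition}

\subsection{Leave-one-out rules}

The upper bound uses only the following structure.

\begin{definition}\label{def:rule}
A \emph{sample family} $\cK$ is a nonempty family of finite sets of examples that is closed under taking subsets. Its members are called \emph{realizable}. A \emph{comparator} is a $\{0,1\}$-valued function $c$ of an example such that every finite subset of $\{c=1\}$ is realizable. Its error is $\E_\cD[1-c]$.

A \emph{$(j,d)$-rule} assigns to each realizable $U$ with $|U|\le m$ a fractional list $A_U$ of size at most $j$ such that
\[
A_U(z)=1\ \text{ for } z\in U,\qquad\sum_{z\in U}\big(1-A_{U\setminus\{z\}}(z)\big)\le d.
\]
\end{definition}

For a class $\cH$, the realizable sets are those consistent with some $h\in\cH$, and every $h\in\cH$ is a comparator. The next statement is Theorem~1 of \cite{Pab26}, combined with the orientation and compactness lemmas used there; see also \cite{HMMS26}.

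\begin{lemma}[\cite{Pab26}]\label{lem:oig}
Let $W\subseteq\cY^t$ have $j$-DS dimension at most $d$. Call a maximal subset of $W$ whose members agree outside coordinate $i$ an edge in direction $i$. One can select at most $j$ members of every edge so that each vector of $W$ is left unselected in at most $d$ directions.
\end{lemma}

Hence $\cH$ has a $\{0,1\}$-valued $(j,d_j)$-rule, defined on realizable sets of all sizes. It is the one-inclusion list algorithm of \cite{CP23}. Fix a selection for the restriction of $\cH$ to each finite set of points. At a point seen in $U$, predict its label. At a new point, predict the labels selected on the edge determined by $U$.

\subsection{Two elementary estimates}

\begin{lemma}\label{lem:mart}
Let $V_1,\dots,V_m$ be adapted to a filtration, with conditional expectations $\E_{t-1}$. If $\eta>0$ and $|\eta V_t|\le1$, then with probability at least $1-\delta$,
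\[
\sum_t\E_{t-1}[V_t-\eta V_t^2]\le\sum_tV_t+\frac{\log(1/\delta)}\eta.
\]
If $V_t\in[0,1]$, then $\sum_tV_t\le2\sum_t\E_{t-1}V_t+\log(1/\delta)$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the product of the factors $\exp(\eta\E_{t-1}[V_t-\eta V_t^2]-\eta V_t)$ has mean at most one. Markov's inequality gives the first claim. For the second, apply the first to $-V_t$ with $\eta=1$.
\end{proof}

Both proofs use $R_j$ in a variational form. Define the nondecreasing function
\[
B(\lambda)=b+d_k\log(1+\lambda^2n/b).
\]

\begin{lemma}\label{lem:var}
$\displaystyle\frac{R_j}4\le\min_{0<\lambda\le\gamma_j}\Big\{\frac{B(\lambda)}\lambda+\frac{\lambda d_j}{\gamma_j}\Big\}\le3R_j$.
\end{lemma}
\begin{proof}
For the upper bound take $\lambda=\min\{\gamma_j,\sqrt{B_j\gamma_j/d_j}\}$. Then $\lambda^2n_j\le2B_j$, so $B(\lambda)\le B_j+d_k\log(2B_j/b)\le2B_j$. The two terms are therefore at most $2R_j$ and $R_j$.

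For the lower bound put $\lambda_j=\sqrt{b/n_j}$, so that $B(\lambda_j)=B_j$. If $\lambda\ge\lambda_j$, the expression is at least $B_j/\gamma_j$ and at least $2\sqrt{B_jd_j/\gamma_j}$. If $\lambda<\lambda_j$, then
\[
B_j\le B(\lambda)+2d_k\log(\lambda_j/\lambda)\le2B(\lambda)\lambda_j/\lambda.
\]
Hence $B(\lambda)/\lambda\ge\frac12B_j\sqrt{n_j/b}\ge R_j/4$.
\end{proof}

\section{The rate \texorpdfstring{$R$}{R} is necessary}\label{sec:lower}

Write $k_0=\lceil k/2\rceil$ and $d=d_k$. Our hard instance has $d$ blocks. In each block the target uses one of $M$ candidate sets of $k_0$ labels, and noise supplies the other candidates at a lower rate. The rest of the list is needed for labels that the target places on hidden hyperplanes. A learner that located the hyperplanes would have room to hedge between candidates. We choose their dimension just large enough to prevent this.

\subsection{The class}

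\begin{definition}[Hyperplane class]
Fix integers $M,r,s,Q\ge1$ and $G\ge0$ with $k':=k_0+Gr\le k$, and a prime power $q$. The labels are $y_0$, disjoint \emph{candidates} $Y_1,\dots,Y_M$ of size $k_0$, and disjoint \emph{groups} $C_1,\dots,C_G$ of size $r$. The domain consists of a point $x_0$ and the \emph{ordinary} points
\[
x=(i,\nu,\xi_1,\dots,\xi_G)\in[d]\times[Q]\times(\F_q^{s+1})^G.
\]
We call $i$ the block of $x$. For $v\in\F_q^s$, let $E_v=\{(\xi,\langle v,\xi\rangle):\xi\in\F_q^s\}$. The class contains every $h$ with $h(x_0)=y_0$ for which there are $a\in[M]^d$ and $v_1,\dots,v_G\in\F_q^s$ such that, at every ordinary point,
\[
h(x)\in\begin{cases}C_g&\text{if $g$ is the least index with }\xi_g\in E_{v_g},\\ Y_{a_i}&\text{if there is no such index.}\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:dim}
If $0\le t\le G$ and $j\ge k'-tr$, the hyperplane class has $j$-DS dimension at most $d+ts$.
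\end{lemma}
\begin{proof}
Call the labels in $C_1\cup\dots\cup C_t$ \emph{tracked}. There are $tr\le k_0\le j$ of them. Take a finite set of vectors witnessing $j$-DS shattering; its points must be ordinary. Choose a vector $f$ in it with the most tracked labels and, subject to this, the most candidate labels. At each point $x$, the vector $f$ and its neighbors in direction $x$ show at least $j+1$ labels.

Suppose $f(x)\in C_g$ with $g\le t$. If the component $\xi_g$ of $x$ were in the span of the components $\xi_g$ of the other points that $f$ labels in $C_g$, then every hypothesis agreeing with $f$ away from $x$ would have a tracked label at $x$. There are too few such labels. So these components are linearly independent, and they lie in a subspace of dimension $s$. Thus $f$ has at most $ts$ tracked labels.

Suppose $f(x)$ is not tracked. By the choice of $f$, none of the labels shown at $x$ is tracked. There are more than $k_0+(G-t)r$ of them, so they meet two different candidates. Consequently $f$ has no candidate label at any other point of the block of $x$. Also $f(x)$ is a candidate label, again by the choice of $f$. Each block therefore contains at most one such point.
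\end{proof}

We now define the class $\cH$ of Theorem~\ref{thm:lower}. Its components are all hyperplane classes whose $j$-DS dimension is at most $d_j$ for every $k_0\le j\le k$, and the cubes $[j+1]^D$ for all such $j$ and all finite $1\le D\le d_j$. Give the components disjoint domains and disjoint labels. Extend the members of each component to the other domains by one new label that is private to the component. Let $\cH$ be the union.

Members of different components disagree everywhere. So on two or more points, neighbors belong to the same component, and a shattered sequence is shattered within one component. Since $d_j\ge1$, the $j$-DS dimension of $\cH$ is at most $d_j$. The cubes give equality.

\subsection{The parameters and the distributions}

Fix $m,L,\delta$ with $n\ge b$, and let $K\ge1$ be a large absolute constant, chosen below. Call $\lambda\in(0,1]$ \emph{admissible} if $\lambda^2n\ge b$ and
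\[
d_j\ge33K\gamma_jB(\lambda)/\lambda^2\qquad\text{for all $k_0\le j<k$ with }\gamma_j\ge\lambda.
\]
The value $1$ is admissible, and small values are not. Fix an admissible $\lambda$ for which $\lambda/2$ is not admissible, and write $B=B(\lambda)$. If $\lambda^2n/4<b$, then $R_0\le3B/\lambda$. Otherwise some $j$ violates the second condition at $\lambda/2$, and Lemma~\ref{lem:var} gives $R_j\le8(1+33K)B/\lambda$. In both cases
\begin{equation}\label{eq:RB}
R\le CB/\lambda.
\end{equation}

Put $\chi=\lambda^2n/b\ge1$ and
\begin{gather*}
M=\lceil81\sqrt\chi\rceil,\qquad r=\lceil\lambda k\rceil,\qquad G=\max\{0,\lfloor(k-k_0+1)/r\rfloor-1\},\\
\sigma=\lceil KrB/(k\lambda^2)\rceil,\qquad s=16\sigma,\qquad Q=\lceil(m+2)^2e^\sigma\rceil.
\end{gather*}
Let $q$ be the largest power of two not exceeding $\max\{2,G+1\}$. From $(G+2)r\ge k-k_0+2$ and $q>(G+1)/2$ we get
\begin{equation}\label{eq:par1}
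0\le k-k'\le2r-2\le4\lambda k_0,\qquad G\le1/\lambda,\qquad\pi:=(1-1/q)^G\ge4^{-G/q}\ge\tfrac1{16}.
\end{equation}
If $G\ge1$, then also
\begin{equation}\label{eq:par2}
k-k'\ge r-1,\qquad(q-1)r\le Gr\le k_0,\qquad qr\ge(G+2)r/3\ge k/6.
\end{equation}

This hyperplane class is a component of $\cH$. For $j\ge k'$, use Lemma~\ref{lem:dim} with $t=0$. For $k_0\le j<k'$, \eqref{eq:par2} gives $\gamma_j\ge r/k\ge\lambda$ and $t:=\lceil(k'-j)/r\rceil\le(k-j)/r$. By admissibility,
\[
d+ts\le d+32K\gamma_jB/\lambda^2\le d_j.
\]

Set
\[
u=10^{-4}B/(\lambda^2m),\qquad\alpha=(1+16\lambda)u/\pi\le272u.
\]
Draw $a$ and $v_1,\dots,v_G$ uniformly, and then draw each $h(x)$ independently and uniformly from its permitted set. An example from $\cD_{a,h}$ is generated as follows.
\begin{itemize}
\item With probability $\alpha$ it is \emph{clean}: $x$ is a uniform ordinary point and $y=h(x)$.
\item With probability $(M-1)u$ it is \emph{noise}: $x$ is a uniform ordinary point, say in block $i$, and $y$ is uniform on the candidates other than $Y_{a_i}$.
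\item Otherwise it is $(x_0,y_0)$.
\end{itemize}
Since $B\le b(1+\log(1+\chi))\le2b\sqrt\chi$, we have $u\le2\cdot10^{-4}L/\sqrt\chi$. So this is a probability distribution, and the error of $h$ is $(M-1)u\le L$.

The \emph{ideal} distribution $\widetilde\cD_a$ differs only in its clean labels. For each clean example, the $G$ tests ``$\xi_g\in E_{v_g}$'' are replaced by fresh independent coins of bias $1/q$, and the label is drawn afresh and uniformly from the resulting set.

We have $\sigma\ge KB/\lambda$ and $B\ge\log(e/\delta)$. If $G\ge1$, we also have $q\sigma\ge KB/(6\lambda^2)$. Hence a large absolute $K$ ensures that
\begin{equation}\label{eq:K}
q\sigma\ge4m\alpha+4\ \text{ if }G\ge1,\qquad\Delta:=(2G+2)e^{-\sigma}\le\frac{\delta}{1+2(136/\lambda)^2}.
\end{equation}

\subsection{The hyperplanes stay hidden}

\begin{lemma}\label{lem:hide}
Fix $a$. In the real experiment, draw $h$, then $m$ examples from $\cD_{a,h}$, and then two more clean examples. In the ideal experiment, draw $m$ examples from $\widetilde\cD_a$ and two more ideal clean examples. The two laws of the $m+2$ examples are within total variation distance $\Delta$.
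\end{lemma}
\begin{proof}
Condition on which examples are clean, and let $N$ be their number. The other examples have the same law in both experiments and are independent of the clean ones. If $G\ge1$, then $\Pr[N>q\sigma]\le e^{2m\alpha+2-q\sigma}\le e^{-\sigma}$ by \eqref{eq:K}. Suppose $N\le q\sigma$.

Fix $g$. Let $\xi^1,\dots,\xi^N$ be the $g$-th components of the clean points, and let $e\in\{0,1\}^N$ record the outcomes of the $g$-th tests. In both experiments $e$ has the law $P(e)=q^{-|e|}(1-1/q)^{N-|e|}$. Given $e$, the components are uniform in the ideal experiment. In the real one, their density relative to the uniform law is
\[
\Lambda=q^{-s}\sum_{v\in\F_q^s}\frac{\one\big[\one[\xi^l\in E_v]=e_l\text{ for all }l\big]}{P(e)}.
\]
For $v\ne v'$ and uniform $\xi$, the events $\xi\in E_v$ and $\xi\in E_{v'}$ are independent. So under the uniform law the summands are pairwise independent with mean one, and $\operatorname{Var}\Lambda\le q^{-s}/P(e)$.

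If $|e|\le6\sigma$, then $P(e)\ge q^{-6\sigma}4^{-\sigma}\ge q^{-8\sigma}$, and so $\E|\Lambda-1|\le q^{-4\sigma}\le e^{-\sigma}$. Moreover $\Pr[|e|>6\sigma]\le e^{2N/q-6\sigma}\le e^{-\sigma}$. Thus the two laws of $(\xi^1,\dots,\xi^N,e)$ are within $2e^{-\sigma}$. Different indices $g$ are independent, so together they contribute at most $2Ge^{-\sigma}$.

Finally, the components $\nu$ of the clean points are distinct except with probability $(m+2)^2/Q\le e^{-\sigma}$. When they are distinct, both experiments generate the labels from the blocks and the test outcomes in the same way.
\end{proof}

\subsection{The candidates stay hidden}

For a $k$-list hypothesis $\mu$, let $f_i(l)\in[0,1]$ be the average of $|\mu(x)\cap Y_l|/k_0$ over the points of block $i$. Note that $\sum_lf_i(l)\le2$. Put $f=\frac1d\sum_if_i(a_i)$.

\begin{lemma}\label{lem:test}
If $a$ is uniform and $\mu$ is learned from $m$ examples from $\widetilde\cD_a$, then $\Pr[f\le1/2]>2\delta$.
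\end{lemma}
\begin{proof}
Let $\widetilde\cD_0$ be the average of the distributions $\widetilde\cD_a$. Consider the reference experiment in which $a$ is uniform and the sample comes from $\widetilde\cD_0$. There $a$ is independent of $\mu$, and by convexity $\E[M^{f_i(a_i)}\mid\mu]\le1+2(M-1)/M\le3$. So the reference probability of $f>1/2$ is
\[
P_0\le3^dM^{-d/2}\le M^{-d/4}\le1/3.
\]

In each block, $\widetilde\cD_a$ gives the true candidate mass $(1+16\lambda)u/d$ and every other candidate mass $u/d$. Under $\widetilde\cD_0$ each has mass $(1+16\lambda/M)u/d$. The symmetrized Kullback--Leibler divergence satisfies $\sum(p-p')\log(p/p')\le\sum(p-p')^2/\min\{p,p'\}$, which here is at most $(16\lambda)^2u$ per example. Between the two experiments it is therefore at most $256\lambda^2mu=0.0256B$.

Suppose that $f>1/2$ has probability $P_1\ge1-2\delta\ge3/4$ in the experiment of the lemma. By data processing, the same divergence is at least
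\[
(P_1-P_0)\log\frac{P_1(1-P_0)}{P_0(1-P_1)}\ge\frac5{12}\Big(\frac d4\log M+\log\frac1{4\delta}\Big)\ge\frac5{96}B.
\]
The last step uses $\log M\ge\frac12(1+\log(1+\chi))$ and $\log\frac1{4\delta}\ge\frac15\log\frac e\delta$ for $\delta\le1/8$. Since $5/96>0.0256$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call $\widetilde\cD_a(x,y)$, multiplied by the number of ordinary points, the \emph{weight} of $y$ at $x$. A label of a false candidate has weight $u/k_0$, and a label of the true candidate has weight $(1+16\lambda)u/k_0$. The group labels have total weight $\alpha(1-\pi)$. By \eqref{eq:par2}, each has weight at least $\alpha\pi/((q-1)r)\ge u/k_0$. So the weight of $\mu(x)$, averaged over ordinary points, is at most
\[
\frac{ku}{k_0}+\Big(\alpha(1-\pi)-\frac{Gru}{k_0}\Big)+16\lambda uf
=\alpha-16\lambda u(1-f)+\frac{k-k'}{k_0}u.
\]

Let $\psi$ be the probability that $\mu$ covers an ideal clean example, and let $\psi+\phi$ be the probability that it covers a clean example from $\cD_{a,h}$. The hypothesis $h$ gains mass $\alpha$ on ordinary points and is correct at $x_0$. By \eqref{eq:par1},
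\begin{equation}\label{eq:excess}
\err_{\cD_{a,h}}(\mu)-\err_{\cD_{a,h}}(h)\ge16\lambda u(1-f)-4\lambda u-272u|\phi|.
\end{equation}

Run the learner on the first $m$ examples of Lemma~\ref{lem:hide}, and let $z',z''$ be the two others. The variable $(\mu(z')-\psi)(\mu(z'')-\psi)\in[-1,1]$ depends only on $a$, the examples and the learner's randomness. Its mean is $0$ in the ideal experiment and $\E\phi^2$ in the real one. Hence $\E\phi^2\le2\Delta$.

By Lemmas~\ref{lem:hide} and~\ref{lem:test}, Markov's inequality and \eqref{eq:K}, the real probability that $f\le1/2$ and $|\phi|\le\lambda/136$ exceeds
\[
2\delta-\Delta-2\Delta(136/\lambda)^2\ge\delta.
\]
This remains true for some fixed $(a,h)$. On this event, \eqref{eq:excess} is at least $2\lambda u=2\cdot10^{-4}B/(\lambda m)$, which is at least $c_0R/m$ by \eqref{eq:RB}.
\end{proof}

\section{A potential with many temperatures}\label{sec:cascade}

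Fix a sample family $\cK$ and an integer $I\ge1$. For $i\in[I]$ put
\[
w_i=\frac{2^{i-1}}{2^I-1},\qquad\beta_i=\frac{w_i}{48},\qquad\rho_i=e^{\beta_iw_i}-1.
\]
Let $W_i=\sum_{l>i}w_l$, so that $W_0=1$ and $W_I=0$. For a sequence $S=(z_1,\dots,z_t)$ and $T\subseteq[t]$, write $S_T=\{z_s:s\in T\}$. We write $Sz$ for $S$ followed by $z$.

\begin{definition}[Potential and cascade]
For a finite set $U$ of examples, let $\Phi_I(U;S)$ be $0$ if $U$ is realizable and $-\infty$ otherwise. For $i=I,\dots,1$, let
\begin{equation}\label{eq:phi}
\Phi_{i-1}(U;S)=\frac1{\beta_i}\log\sum_{T\subseteq[t]}\rho_i^{|T|}\exp\big(\beta_i\Phi_i(U\cup S_T;S)\big).
\end{equation}
The \emph{cascade} of $S$ is the random chain of realizable sets $U_0=\emptyset$, $U_i=U_{i-1}\cup S_{T_i}$. Given the earlier choices, $T_i$ equals $T$ with probability
\begin{equation}\label{eq:trans}
\rho_i^{|T|}\exp\big(\beta_i[\Phi_i(U_{i-1}\cup S_T;S)-\Phi_{i-1}(U_{i-1};S)]\big).
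\end{equation}
\end{definition}

\begin{observation}\label{obs:phi}
\textup{(i)} $\Phi_i(U;S)$ is symmetric in $S$, nonincreasing in $U$, and finite exactly when $U$ is realizable.
\textup{(ii)} If $z\in U$, then $\Phi_i(U;Sz)=\Phi_i(U;S)+W_i$.
\textup{(iii)} $\Phi_0(\emptyset;S)\ge\sum_sc(z_s)$ for every comparator $c$, with equality for the empty sequence.
\end{observation}
\begin{proof}
Each part follows by downward induction on $i$. For (ii), the choice whether to include the new index in $T$ contributes a factor $1+\rho_i=e^{\beta_iw_i}$. For (iii), keep only the sets $T$ on which $c=1$. This shows that $\Phi_i(U;S)\ge W_i\sum_sc(z_s)$ whenever $U\subseteq\{c=1\}$.
\end{proof}

Given $S$ and a further example $z$, define two random variables along the cascade of $S$:
\[
g_i=\Phi_i(U_i;Sz)-\Phi_i(U_i;S),\qquad
a_i=\exp\big(\beta_i[\Phi_i(U_i\cup\{z\};S)-\Phi_i(U_i;S)]\big)\in[0,1].
\]
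Here $0\le i\le I$ for $g_i$, and $1\le i\le I$ for $a_i$. The number $g_0$ is the growth of the potential, and $a_i$ measures how compatible $z$ is with level $i$. In this section, $\E$ is taken over the cascade, and $\E_i$ is conditional on $T_1,\dots,T_i$.

The following lemma is the main step. Up to a small correction, the potential grows only if $z$ is predicted, or is compatible and yet missed.

\begin{lemma}[One step]\label{lem:step}
For each $i\in[I]$, let $p_i\in[0,1]$ be a function of $U_i$. Put $P=\sum_iw_i\E p_i$ and $X=\sum_iw_i\E[a_i(1-p_i)]$. Then for each $c\in\{0,1\}$,
\[
g_0\le P+3X+\frac{w_1}{16}|c-P|.
\]
\end{lemma}
\begin{proof}
\emph{Compatibility decreases along the cascade.} Since $\beta_{i+1}=2\beta_i$, equations \eqref{eq:phi} and \eqref{eq:trans} give $\E_ia_{i+1}=a_i^2$ for $1\le i<I$. So $(a_i)$ is a supermartingale. With $s_i=\E[a_i(1-a_i)]$ we have
\begin{equation}\label{eq:drop}
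\E[a_i-a_I]=\sum_{l=i}^{I-1}s_l.
\end{equation}

\emph{A recursion for the growth.} Split the sum defining $\Phi_{i-1}(U_{i-1};Sz)$ according to whether $T$ contains the new index. By Observation~\ref{obs:phi}(ii) and $\rho_ie^{\beta_iW_i}=e^{\beta_iW_{i-1}}-e^{\beta_iW_i}$,
\[
e^{\beta_ig_{i-1}}-1=\E_{i-1}\big[(e^{\beta_ig_i}-1)+a_i(e^{\beta_iW_{i-1}}-e^{\beta_iW_i})\big].
\]
As $g_I=0$, induction gives $0\le g_i\le W_i$. Subtracting this identity from $e^{\beta_iW_{i-1}}-1$ gives
\[
e^{\beta_iW_{i-1}}-e^{\beta_ig_{i-1}}=\E_{i-1}\big[(e^{\beta_iW_i}-e^{\beta_ig_i})+(1-a_i)(e^{\beta_iW_{i-1}}-e^{\beta_iW_i})\big].
\]
For $0\le x\le x'\le1$, the difference $e^{\beta x'}-e^{\beta x}$ lies between $\beta(x'-x)$ and $e^\beta\beta(x'-x)$. Put
\[
\bar g_i=W_i-g_i,\qquad x_i=\E_{i-1}[g_i+w_ia_i],\qquad\bar x_i=W_{i-1}-x_i=\E_{i-1}[\bar g_i+w_i(1-a_i)].
\]
The two identities then imply
\begin{equation}\label{eq:compare}
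g_{i-1}\le e^{\beta_i}x_i,\qquad e^{-\beta_i}\bar x_i\le\bar g_{i-1}\le e^{\beta_i}\bar x_i.
\end{equation}
Hence $g_{i-1}-x_i=\bar x_i-\bar g_{i-1}$ is at most $(1-e^{-\beta_i})g_{i-1}$ and at most $(e^{\beta_i}-1)\bar g_{i-1}$. With $\kappa_i=\min\{g_i,\bar g_i\}$, it is thus at most $2\beta_i\kappa_{i-1}$. Taking expectations and summing over $i$ yields
\begin{equation}\label{eq:tele}
g_0\le\sum_iw_i\E a_i+2\beta_1\kappa_0+2\sum_{i=1}^{I-1}\beta_{i+1}\E\kappa_i.
\end{equation}

\emph{Paying for the last sum.} Iterate \eqref{eq:compare}, using $\exp(\sum_l\beta_l)\le2$ and the supermartingale property. For $1\le i<I$ this gives
\[
g_i\le2\sum_{l>i}w_l\E_ia_l\le2a_i,\qquad\bar g_i\le2\sum_{l>i}w_l\E_i[1-a_l]\le2\E_i[1-a_I].
\]
So $\kappa_i\le2\min\{a_i,1-a_i\}+2\E_i[a_i-a_I]$. By $\min\{a,1-a\}\le2a(1-a)$ and \eqref{eq:drop}, we get $\E\kappa_i\le6\sum_{l=i}^{I-1}s_l$. Since $\sum_{i\le l}\beta_{i+1}\le4\beta_l$, the last term of \eqref{eq:tele} is at most $\sum_l48\beta_ls_l=\sum_lw_ls_l$. Therefore
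\[
g_0\le\sum_iw_i\E[a_i(2-a_i)]+2\beta_1\kappa_0\le P+2X+2\beta_1|g_0-c|,
\]
where we used $a(2-a)\le\min\{1,2a\}\le p+2a(1-p)$.

If $g_0\le P$, there is nothing more to prove. Otherwise substitute $|g_0-c|\le g_0-P+|c-P|$ and rearrange, using $2/(1-2\beta_1)\le3$ and $3\beta_1=w_1/16$.
\end{proof}

Next we show that compatible examples are rarely missed. The sequence need not be realizable.

\begin{lemma}[Leave one out]\label{lem:loo}
Let $A$ be a $(j,d)$-rule and let $S=(z_1,\dots,z_t)$ with $t\le m$. Let $\E^{(s)}$ refer to the cascade of $S$ with its $s$-th entry deleted, and with $z=z_s$. For every $i\in[I]$,
\[
\sum_{s=1}^tw_i\,\E^{(s)}\big[a_i(1-A_{U_i}(z_s))\big]\le\frac{96d}{w_i}.
\]
\end{lemma}
\begin{proof}
Fix $s$ and an outcome $(T_1,\dots,T_i)$ of the cascade without $z_s$. Compare its probability with that of $(T_1,\dots,T_{i-1},T_i\cup\{s\})$ in the cascade of $S$. By \eqref{eq:trans} and Observation~\ref{obs:phi}(ii), the second probability divided by the first is
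\[
\rho_ia_ie^{\beta_i(W_i-g_{i-1})}\prod_{l<i}e^{\beta_l(g_l-g_{l-1})}\ge\frac{\rho_ia_i}2.
\]
Let $J=T_1\cup\dots\cup T_i$ in the cascade of $S$. Summing over outcomes and over $s$,
\[
\frac{\rho_i}2\sum_s\E^{(s)}\big[a_i(1-A_{U_i}(z_s))\big]\le\E\sum_{s\in J}\big(1-A_{S_{J\setminus\{s\}}}(z_s)\big)\le d.
\]
The last step is Definition~\ref{def:rule} for the realizable set $S_J$; an example that is repeated within $J$ contributes zero. Finally, $\rho_i\ge w_i^2/48$.
\end{proof}

\section{Fractional lists with unused capacity}\label{sec:local}

Let $A^k$ be a $(k,d_k)$-rule and $A^j$ a $(j,d_j)$-rule, with $j<k$. The following algorithm has parameters $\lambda\in(0,1]$ and $\theta\in[0,1]$. When $\theta=0$, the rule $A^j$ is not needed and all terms involving $j$ are omitted.

\medskip\noindent\textbf{Algorithm 1} (input $z_1,\dots,z_m$).
\begin{enumerate}
\item Let $I$ be the least integer with $w_1=1/(2^I-1)\le\lambda$. Then $w_1\ge\lambda/3$ and $w_I\ge1/2$.
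\item Put $\tau_i=m/(2+2w_i^2n/b)\le m/2$. Call $(i,t)\in[I]\times[m]$ \emph{active} if $t>\tau_i$.
\item For an active pair, let $A^{i,t}=(1-\theta)A^k+\theta A^j$ if $i=I$ and $t>m/2$, and let $A^{i,t}=A^k$ otherwise. Let $p_{i,t}$ be the mean of $A^{i,t}_{U_i}$ over the cascade of $(z_1,\dots,z_{t-1})$.
\item Return the average $p$ of the $p_{i,t}$ over active pairs, with weights proportional to $w_i$.
\end{enumerate}

\begin{proposition}\label{prop:local}
The output $p$ has size at most $k-\theta(k-j)/4$. Let the sample be drawn from $\cD$, and let $c$ be a comparator with error at most $L$. With probability at least $1-2\delta$,
\[
\E_\cD[c-p]\le\lambda\E_\cD|c-p|+\varepsilon_{\lambda,\theta},\qquad\text{where }\ \varepsilon_{\lambda,\theta}=\frac Cm\Big(\frac{B(\lambda)}\lambda+\theta d_j\Big).
\]
\end{proposition}
\begin{proof}
The pairs with $i=I$ and $t>m/2$ carry at least a quarter of the weight. This gives the bound on the size.

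For the analysis, give each inactive pair the constant prediction $p_{i,t}=1$, and put $P_t=\sum_iw_ip_{i,t}$. Then
\begin{equation}\label{eq:omega}
\frac1m\sum_tP_t=\omega+(1-\omega)p,\qquad\text{where }\ \omega=\frac1m\sum_iw_i\lfloor\tau_i\rfloor\le\frac12.
\end{equation}
Also $m\omega L\le\sum_ib/(2w_i)\le3b/\lambda$.

Apply Lemma~\ref{lem:step} to $S=(z_1,\dots,z_{t-1})$ and $z=z_t$. Take $p_i=A^{i,t}_{U_i}(z_t)$ for active pairs and $p_i=1$ for the others, and let $X_t\in[0,1]$ be the resulting value of $X$. Put $F_t=c-P_t$ and $V_t=F_t-\frac\lambda{16}|F_t|$. The increments $g_0$ telescope, so Observation~\ref{obs:phi}(iii) gives
\begin{equation}\label{eq:path}
\sum_tV_t(z_t)\le3\sum_tX_t.
\end{equation}

\emph{The right side.} Let $\cG_t$ be generated by the multiset of $z_1,\dots,z_t$ and by $z_{t+1},\dots,z_m$. These $\sigma$-fields increase as $t$ decreases. The variable $X_t$ is symmetric in $z_1,\dots,z_{t-1}$, so it is $\cG_{t-1}$-measurable. By exchangeability and Lemma~\ref{lem:loo},
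\[
\E[X_t\mid\cG_t]\le\frac{96}t\Big(\sum_{i:\,\tau_i<t}\frac{d_k}{w_i}+2\theta d_j\one[t>m/2]\Big).
\]
We have $\sum_{\tau<t\le m}1/t\le1+\log(m/\tau)$. Moreover $m/\tau_i\le4^i(1+\lambda^2n/b)$ and $1/w_i\le6\cdot2^{-i}/\lambda$. The sum over $i$ therefore converges geometrically. By Lemma~\ref{lem:mart} in reverse time, with probability at least $1-\delta$,
\begin{equation}\label{eq:rev}
\sum_tX_t\le C\big(B(\lambda)/\lambda+\theta d_j\big).
\end{equation}

\emph{The left side.} The function $V_t$ depends only on $z_1,\dots,z_{t-1}$. Since $V_t^2\le(17/16)^2|F_t|$, we have $V_t-\frac\lambda2V_t^2\ge F_t-\lambda|F_t|$. By Lemma~\ref{lem:mart} with $\eta=\lambda/2$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fwd}
\sum_t\E_\cD\big[F_t-\lambda|F_t|\big]\le\sum_tV_t(z_t)+2b/\lambda.
\end{equation}
Because $c$ is $\{0,1\}$-valued, $|c-P|$ is affine in $P\in[0,1]$. By \eqref{eq:omega}, the left side of \eqref{eq:fwd} equals
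\[
m(1-\omega)\E_\cD\big[c-p-\lambda|c-p|\big]-m\omega(1+\lambda)\err_\cD(c).
\]
The subtracted term is at most $6b/\lambda$. Combining this with \eqref{eq:path}, \eqref{eq:rev} and $\omega\le1/2$ proves the claim.
\end{proof}

\section{The rate \texorpdfstring{$R$}{R} is sufficient}\label{sec:upper}

\subsection{Hedging}

The term $\lambda\E_\cD|c-p|$ in Proposition~\ref{prop:local} involves the unknown comparator. We replace it by a term that involves only the output. To do so, we run Algorithm~1 a second time and reward it for differing from the first run.

\begin{lemma}\label{lem:hedge}
Let $\lambda\le1/3$. From $2m$ examples one can compute a fractional list $p$ of size at most $k-\theta(k-j)/4$ such that, for each comparator $c$ with error at most $L$, with probability at least $1-4\delta$,
\[
\E_\cD[c-p]\le10\lambda\E_\cD[p(1-p)]+2\varepsilon_{\lambda,\theta}.
\]
\end{lemma}
\begin{proof}
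Write $\E=\E_\cD$ and $\varepsilon=\varepsilon_{\lambda,\theta}$. On the first $m$ examples, Algorithm~1 returns $p_1$ such that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:first}
\E[c-p_1]\le\lambda\E|c-p_1|+\varepsilon.
\end{equation}
Adjoin a dummy example $\top$ at a new point. Call $U$ realizable if $U\setminus\{\top\}$ is. Let the rules ignore $\top$ in their input, and give the rules and $c$ the value $1$ at $\top$.

Keep each of the next $m$ examples $z$ with probability $(1+3\lambda(1-2p_1(z)))/(1+3\lambda)$, and otherwise replace it by $\top$. Given $p_1$, this is an i.i.d.\ sample from a distribution under which $c$ has error at most $L$. Let $p_2$ be the output of Algorithm~1 on it. Since $p_2(\top)=c(\top)$ and $1+3\lambda\le2$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:second}
\E\big[(1+3\lambda(1-2p_1))(c-p_2)\big]\le2\lambda\E|c-p_2|+2\varepsilon.
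\end{equation}

Put $\Gamma=p_1+p_2-2p_1p_2\ge|p_1-p_2|$. As $c$ is $\{0,1\}$-valued,
\[
(1-2p_1)(c-p_2)=|c-p_1|-\Gamma,\qquad|c-p_2|\le|c-p_1|+\Gamma.
\]
So \eqref{eq:second} gives $\E[c-p_2]\le-\lambda\E|c-p_1|+5\lambda\E\Gamma+2\varepsilon$. Add \eqref{eq:first} and take $p=(p_1+p_2)/2$. The claim follows from $4p(1-p)=p_1(1-p_1)+p_2(1-p_2)+\Gamma\ge\Gamma$.
\end{proof}

\subsection{Rounding}

We need an ordinary list hypothesis that is good with high probability. The next lemma provides one at a cost of the same form as in Lemma~\ref{lem:hedge}.

\begin{lemma}\label{lem:round}
Let $p$ be a fractional list of size at most $k$, and let $0<\lambda\le1/2$. From $m$ fresh examples, a randomized algorithm computes a $k$-list hypothesis $\mu$ such that, with probability at least $1-2\delta$,
\[
\err_\cD(\mu)\le\err_\cD(p)+2\lambda\E_\cD[p(1-p)]+\frac{2\log(1/\delta)}{\lambda m}.
\]
\end{lemma}
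\begin{proof}
Fix an order on $\cY$. At each $x$, assign to the labels consecutive half-open intervals in $[0,k)$ of lengths $p(x,y)$. For $v\in[0,1)$, let $\mu_v(x)$ consist of the labels whose interval meets $v+\mathbb Z$. Then $\mu_v$ is a $k$-list hypothesis, and $\int_0^1\mu_v\,dv=p$. Put
\[
N(v)=\prod_{t=1}^m\big(1+\lambda(\mu_v-p)(z_t)\big),\qquad\bar N(v)=\big(1+\lambda\E_\cD[\mu_v-p]\big)^m,\qquad Z=\int_0^1N(v)\,dv.
\]
Draw $\hat v$ with density $N/Z$ and return $\mu=\mu_{\hat v}$.

Over the sample and this draw, $\E[Z/\bar N(\hat v)]=\int_0^1\E N(v)/\bar N(v)\,dv=1$. So with probability at least $1-\delta$,
\[
m\lambda\E_\cD[\mu-p]\ge\log\bar N(\hat v)\ge\log Z-\log(1/\delta).
\]
By Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $\log Z\ge-\lambda^2\sum_tp(z_t)(1-p(z_t))$. By Lemma~\ref{lem:mart}, this sum is at most $2m\E_\cD[p(1-p)]+\log(1/\delta)$ with probability at least $1-\delta$. Rearranging finishes the proof.
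\end{proof}

\subsection{The learner}

\begin{proposition}\label{prop:main}
Suppose that a sample family has a $(k,d_k)$-rule, and a $(j,d_j)$-rule for each $j$ appearing in \eqref{eq:rate}. There is a randomized $k$-list learner using $m$ examples such that, for every $\cD$ and every comparator $c$ with error at most $L$, with probability at least $1-\delta$,
\[
\err_\cD(\mu)\le\err_\cD(c)+CR/m.
\]
\end{proposition}
\begin{proof}
It suffices to use $3m$ examples and fail with probability $6\delta$. Indeed, passing from $(m,\delta)$ to $(\lfloor m/3\rfloor,\delta/6)$ increases $R$ by a factor of at most $3$, and the case $m<3$ is trivial. The learner depends on which term attains the minimum in $R$.

\emph{Case $R=R_0$.} Take $\theta=0$ and $\lambda=\frac12\min\{1,\sqrt{b/n}\}$. Then $B(\lambda)\le2b$, and both $\lambda n$ and $b/\lambda$ are at most $2R_0$. By Proposition~\ref{prop:local} and $|c-p|\le(1-c)+(1-p)$,
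\[
\err_\cD(p)-\err_\cD(c)\le4\lambda L+2\varepsilon_{\lambda,0}\le CR_0/m.
\]
Round $p$ with Lemma~\ref{lem:round}. Since $\E_\cD[p(1-p)]\le\err_\cD(p)\le L+CR_0/m$, this adds at most $CR_0/m$.

\emph{Case $R=R_j$.} Let $\lambda^*$ attain the minimum in Lemma~\ref{lem:var}. Take $\lambda=\lambda^*/56$ and $\theta=\lambda^*/\gamma_j\le1$. Then $\varepsilon_{\lambda,\theta}$ and $b/(\lambda m)$ are at most $CR_j/m$. Lemma~\ref{lem:hedge} gives a fractional list $p$ of size at most $k(1-\theta\gamma_j/4)=k(1-14\lambda)$. Spend the unused capacity by setting
\[
\bar p=p+14\lambda p(1-p).
\]
This is a fractional list of size at most $k(1-14\lambda)(1+14\lambda)\le k$, and $\bar p(1-\bar p)\le2p(1-p)$. Round $\bar p$ with Lemma~\ref{lem:round}. Then
\[
\err_\cD(\mu)-\err_\cD(c)\le(10-14+4)\lambda\E_\cD[p(1-p)]+2\varepsilon_{\lambda,\theta}+\frac{2b}{\lambda m}\le\frac{CR_j}m.\qedhere
\]
\end{proof}

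\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:oig} supplies the rules. Apply Proposition~\ref{prop:main} to a sequence of hypotheses whose errors are at most $L$ and decrease to the infimum. The learner is the same for all of them, and the success events decrease. Their intersection therefore has probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Take $L=1$. The first bound follows from $R\le R_0$. For the second, let $j=k-1$, so that $\gamma_j=1/k$, and let $m=\lceil K(k\bar B+\sqrt{kd_j\bar B})/\epsilon\rceil$ with $K\ge1$. From $\bar B\le b/\epsilon$ we get $m/n_j\le3K/\epsilon^2$, and so $B_j\le(2+\log4K)\bar B$. Hence $R_j/m\le(2+\log4K)\epsilon/K$, and a large absolute $K$ suffices.
\end{proof}

\subsection{Using the Natarajan dimension}

We first confine the labels to a finite menu. This is the reduction of \cite{CEH25}, used for lists in \cite{Pab26}. A proof is included in Appendix~\ref{app:menu}.

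\begin{lemma}\label{lem:menu}
From $2m$ examples one can compute a list hypothesis $\nu$ of size at most $km^2$ such that, for each $h\in\cH$, with probability at least $1-3\delta$,
\[
\Pr_{(x,y)\sim\cD}[h(x)=y\notin\nu(x)]\le C\big(d_k\log^2(2m)+\log(e/\delta)\big)/m.
\]
\end{lemma}

Inside the menu we predict by counting shattered sets, an idea used for binary partial classes in \cite{AHHM22}.

\begin{lemma}\label{lem:natrule}
The family of $\cH$-realizable sets whose examples are all covered by $\nu$ has a $(k,d')$-rule with $d'\le Ckd_N^k\log(2km)$.
\end{lemma}
\begin{proof}
A \emph{box} of a set $W$ of vectors is a set $J$ of coordinates, together with $(k+1)$-sets of labels for these coordinates whose product lies in $W|_J$. Let $N(W)$ count the boxes. The empty box counts exactly when $W\ne\emptyset$.

Split $W$ into parts $W_y$ according to the label in one coordinate. No box of a part uses this coordinate. A box shared by $l\ge1$ parts yields $1+\binom l{k+1}\ge l/k$ boxes of $W$, namely itself and its extensions to this coordinate. Hence the numbers $N(W_y)/N(W)\in[0,1]$ sum to at most $k$.

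Fix an order on $\cX$. At a point seen in $U$, predict its label. At a new point $x$, consider the restrictions of $\cH$ to $x$ and the points of $U$ that lie entirely within $\nu$. Let $W$ consist of those that agree with $U$ at the points preceding $x$. Split $W$ at $x$ and predict $A_U(x,y)=N(W_y)/N(W)$, or $0$ if $W$ is empty.

For a realizable $U$ with $|U|\le m$, the product of the values $A_{U\setminus\{z\}}(z)$ telescopes to $1/N(W^*)$. Here $W^*$ is the set of all restrictions to the points of $U$ that lie within $\nu$. A box of $W^*$ has at most $d_N^k$ coordinates. Using $1-x\le-\log x$,
\[
\sum_{z\in U}\big(1-A_{U\setminus\{z\}}(z)\big)\le\log N(W^*)\le d_N^k\log\big(1+m(km^2)^{k+1}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nat}]
Compute $\nu$. On $m$ fresh examples, apply Proposition~\ref{prop:main} with $L=1$ to the family of Lemma~\ref{lem:natrule}. Use its $(k,d')$-rule and the original $(j,d_j)$-rules for $j<k$. For $h\in\cH$, the function $c(x,y)=\one[h(x)=y\in\nu(x)]$ is a comparator, and Lemma~\ref{lem:menu} bounds $\err_\cD(c)-\err_\cD(h)$. Multiplying $d_k$ by a constant in \eqref{eq:rate} increases $R$ by at most a constant factor. Rescale $m$ and $\delta$, and pass to the infimum over $h$, as before.
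\end{proof}

\appendix
\section{Constructing a menu}\label{app:menu}

We prove Lemma~\ref{lem:menu}, following \cite{CEH25}. We view a list hypothesis as the set of examples that it covers.

\paragraph{A finite cover.}
Let $A$ be the $\{0,1\}$-valued $(k,d_k)$-rule from Lemma~\ref{lem:oig}. Draw $2d_k+1$ independent uniform examples from a nonempty realizable set. By symmetry, $A$ trained on the first $2d_k$ misses the last with probability less than $1/2$. So some list trained on at most $2d_k$ examples covers more than half of the set.

Put $l=\lceil\log_2(m+1)\rceil\le m$ and $r=2d_kl$. Let $\cF$ consist of all unions of $l$ lists, each trained on at most $2d_k$ of the first $m$ examples. Its members have at most $(m+1)^r$ descriptions by indices. By repeated halving, some $f^*\in\cF$ covers all of the first $m$ examples on which $h$ is correct.

Each description is independent of at least $m-r$ examples. If $r\le m/2$, a union bound over descriptions shows that, with probability at least $1-\delta$,
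\begin{equation}\label{eq:cover}
\Pr[h(x)=y\notin f^*(x)]\le2\big(r\log(m+1)+\log(1/\delta)\big)/m.
\end{equation}
If $r>m/2$, the lemma is trivial.

\paragraph{Covering the cover.}
Condition on the first sample, and let $z_1,\dots,z_m$ be the second. Start with $\nu_0=\emptyset$ and scores $s_0(f)=0$ for $f\in\cF$. At step $t$, draw $f_t\in\cF$ with probability proportional to $(3/2)^{s_{t-1}(f)}$. Then set
\[
\nu_t=\nu_{t-1}\cup f_t,\qquad s_t(f)=s_{t-1}(f)+\one[z_t\in f\setminus\nu_{t-1}].
\]
Return $\nu=\nu_m$, which has size at most $mlk\le km^2$.

Let $Z_t=\sum_f(3/2)^{s_t(f)}$, and let $e_t$ be the conditional mean of $\cD(f_t\setminus\nu_{t-1})$ given the past. Given the past, $z_t$ and $f_t$ are independent. Since $e^{-x}\le1-x/2$ on $[0,1]$, step $t$ multiplies $Z_te^{-\cD(\nu_t)}$ by a factor whose conditional mean is at most $(1+e_t/2)(1-e_t/2)\le1$. So $\E Z_m\le e|\cF|$, and with probability at least $1-\delta$ we have $s_m(f^*)\le\log_{3/2}(e|\cF|/\delta)$.

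By Lemma~\ref{lem:mart} with $\eta=1/2$, with probability at least $1-\delta$,
\[
m\,\cD(f^*\setminus\nu)\le\sum_t\cD(f^*\setminus\nu_{t-1})\le2s_m(f^*)+4\log(1/\delta).
\]
Together with \eqref{eq:cover} and $\log|\cF|\le Cd_k\log^2(2m)$, this proves the lemma.\qed

\end{document}
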